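# A Sharp Threshold for Real Spectra in Schur-Based Spectral Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral learning algorithms recover a mixture model from a linear combination of observable matrices. The Schur method of Colombo and Vlassis, and its error bound, require a combination whose eigenvalues are real and distinct. We ask whether such a combination exists when noise dominates. For $m$ independent Gaussian $d\times d$ matrices, a fixed combination qualifies with probability only $2^{-d(d-1)/4}$. Our main result is that existence nevertheless has a sharp threshold at $m\sim d$. If $m\le d-Cd/\sqrt{\log d}$, then with high probability no nonzero combination has a real spectrum. If $m\ge d+Cd^{2/3}\log^4d$, then with high probability *every* real monic polynomial of degree $d$ is the characteristic polynomial of some combination. On a random subspace, the additive inverse eigenvalue problem therefore needs asymptotically no more parameters over the reals than over the complex numbers.

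## 1 INTRODUCTION

The parameters of a mixture of product distributions are the joint eigenvalues of commuting matrices that can be estimated from data (Chang, 1996). The estimates $\hat M_1,\dots,\hat M_m$ do not commute, so one usually decomposes a single combination $\sum_i\theta_i\hat M_i$ (Corless et al., 1997; Mossel and Roch, 2006; He et al., 2024). Colombo and Vlassis (2015) use its Schur decomposition. Step 12 of their algorithm asks for a real $\theta$ that makes the eigenvalues real and distinct, and their main theorem assumes that one can be found. We call such a $\theta$ *admissible*. For distinct joint eigenvalues and small noise it exists by continuity. For large noise, perturbation theory gives no information.

The existence of $\theta$ is an inverse eigenvalue problem on a subspace of matrices. Over $\mathbf C$ such problems are well understood. If a subspace has dimension at least $d$ and is not traceless, a generic translate of it realizes a dense set of spectra (Helton et al., 1997). Over $\mathbf R$, Wang (1992) showed that more than $d$ parameters suffice for the specially structured subspaces of generic static output feedback.

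No such statement holds for generic real subspaces. Every nonzero matrix in a subspace close to the skew-symmetric matrices has $\operatorname{tr}A^2<0$, so there are open sets of counterexamples up to dimension $d(d-1)/2$. The question is thus a probabilistic one. Edelman (1997) showed that a single Gaussian matrix has a real spectrum with probability $2^{-d(d-1)/4}$. Real solvability of large random polynomial systems is known for independent Gaussian equations (Subag, 2023; Montanari and Subag, 2024), but the coefficients of a characteristic polynomial are neither independent nor Gaussian. For a random subspace, the only earlier sufficient condition for a real spectrum that we know is $m>d(d-1)/2$, which forces a nonzero symmetric combination.

In this article we show that the threshold is $(1+o(1))d$. The main step is to prove that a random subspace of that dimension contains a nonzero real nilpotent matrix. We borrow the idea of decomposing a Gaussian measure into low-dimensional pieces centered on a variety from the waist inequalities of Gromov (2003) and Klartag (2018). Gromov's theorem does not let one choose the fiber, and Klartag's needs a complex structure, so we give an explicit real construction. We combine it with a second moment computation that uses orthogonal invariants, in the spirit of Kunisky et al. (2024).

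## 2 FEASIBILITY OF THE SCHUR STEP

**The argument in a nutshell.** When $m=O(d)$, every unit combination of Gaussian matrices has squared Frobenius norm about $d^2$, while the trace of its square is $O(d^{3/2})$. If its eigenvalues are real, most of them must be small. Asking for a real spectrum is then almost the same as asking for nilpotency, which amounts to $d$ equations. To show that these equations have a real solution, we build a random nilpotent matrix that differs from a Gaussian one essentially in $(1+o(1))d$ directions (Algorithm 1).

**Detailed description.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $p_A(z)=\det(zI-A)$. A Gaussian matrix has independent real $N(0,1)$ entries. The observable matrices are modeled as

$$\hat M_i=M_i+\sigma G_i,\qquad i=1,\dots,m, \tag{1}$$

with $\sigma>0$, real $d\times d$ matrices $M_i$, and independent Gaussian $G_i$. We put $\hat M(\theta)=\sum_i\theta_i\hat M_i$ for $\theta\in\mathbf R^m$, and define $M(\theta)$ and $G(\theta)$ likewise.

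In the mixture model $M_i=X\operatorname{diag}(Y_{i1},\dots,Y_{id})X^{-1}$, where $X,Y$ are conditional probability matrices, $d$ is the number of components, and $m$ is the alphabet size of the second variable. One can enforce $\sum_i\hat M_i=I$ by subtracting from the $G_i$ their average. This amounts to restricting $\theta$ to $\mathbf 1^\perp$, which lowers $m$ by one.

---

**Algorithm 1** A nearly Gaussian nilpotent matrix

**Parameters:** $q=\lceil d^{1/3}\log^2d\rceil$, $\;n=d-q$, $\;\eta=d^{-1/3}\log d$, $\;\beta=e^{5\eta}\sqrt d$. All draws are independent.

1. Draw Gaussian $R\in\mathbf R^{n\times n}$ and $B\in\mathbf R^{q\times n}$, and a Haar orthogonal $Q\in\mathbf R^{d\times d}$.
2. For $i\le q$, draw $b_i$ from the $\chi_{d-i}$ distribution conditioned on $[\beta,\beta+1]$.
3. Find a $q\times q$ upper Hessenberg $L$, with subdiagonal $b_1,\dots,b_{q-1}$ and small upper triangular part, such that $p_L$ is the quotient of $z^d$ by $p_R$.
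4. Define $\mathscr L(F)=b_q\,e_q^T\operatorname{adj}(zI-L)\,F\operatorname{adj}(zI-R)\,e_1$ for $F\in\mathbf R^{q\times n}$. Let $\Pi$ be the orthogonal projection onto $(\ker\mathscr L)^\perp$.
5. Find a small $B_0$ with $\mathscr L(B_0)=p_Lp_R-z^d$, and set $B'=B-\Pi(B-B_0)$.
6. Return $N=QH'Q^T$, where $H'=\begin{pmatrix}L&B'\\ b_qe_1e_q^T&R\end{pmatrix}$.

---

The appendix makes steps 3 and 5 explicit. Our main result is the following.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds in the model* (1) *for all large $d$.*

*(a) Let $d^{-1/2}\le\kappa\le1/2$, and suppose that the traceless part of $M(\theta)$ has norm at most $\kappa\sigma d$ for every unit $\theta$. If*

$$m\le d-\frac{Cd}{\sqrt{\log(1/\kappa)}},$$

*then with probability at least $1-Ce^{-d/2}$ every $\hat M(\theta)$ with $\theta\ne0$ has a non-real eigenvalue.*

*(b) Let $s=\dim\operatorname{span}\{M_i\}$. If*

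$$m\ge s+d+Cd^{2/3}\log^4d,$$

*then the following holds with probability at least $1-Cd^{-1/3}\log^4d$. For every real $d\times d$ matrix $A_0$ and every real monic polynomial $p$ of degree $d$, there is a $\theta$ such that $A_0+\hat M(\theta)$ has characteristic polynomial $p$. In particular, an admissible $\theta$ exists.*

*Proof.* See appendix. □

Since $\|\sigma G(\theta)\|\approx\sigma d$, the number $\kappa$ is a signal-to-noise ratio. In the *pure noise* case, where all $M_i$ are scalar, we may take $\kappa=d^{-1/2}$ and $s\le1$.

**Corollary 1.** *In the pure noise case, the probability that an admissible $\theta$ exists tends to $0$ if $m\le d-Cd/\sqrt{\log d}$, and to $1$ if $m\ge d+Cd^{2/3}\log^4d$.*

Compared with the worst-case condition $m>d(d-1)/2$, this saves a factor of order $d$, and the leading constant is optimal. Part (b) is a real counterpart, for random subspaces, of the theorem of Helton et al. (1997).

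## 3 CONSEQUENCES

**Arbitrary ground truth.** In the mixture model $s=\operatorname{rank}Y\le d$. So $(2+o(1))d$ observable matrices make step 12 feasible with high probability, for every ground truth and every noise level.

**Random search fails.** In the pure noise case, Edelman's formula shows that the expected fraction of admissible directions is $2^{-d(d-1)/4}$. Above the threshold such directions exist, but drawing $\theta$ at random will essentially never find one.

**The eigengap is small.** In the pure noise case with $m\le2d$, the proof of (4) below gives, with high probability, $\operatorname{tr}G(\theta)^2\le Cd^{3/2}\|\theta\|^2$ for all $\theta$. Any $d$ real numbers with minimal gap $\hat\gamma$ have sum of squares at least $\hat\gamma^2d(d^2-1)/12$. Every admissible $\theta$ therefore has $\hat\gamma\le C\sigma\|\theta\|d^{-3/4}$. This limits what can be gained by optimizing the eigengap in the bound of Colombo and Vlassis.

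**Distance to a real spectrum.** Noferini and Poloni (2021) compute nearest matrices with real eigenvalues numerically. Our construction shows that a Gaussian matrix, whose norm is about $d$, is with high probability within $(1+o(1))\sqrt d$ of a real nilpotent matrix (end of A.3). The complex version of this bound follows from Klartag (2018).

## 4 CONCLUSIONS

Under dominant Gaussian noise, the assumption behind Schur-based spectral learning has a sharp threshold, located where the number of observable matrices equals their size. Below it no real spectrum occurs, and above it all of them do. We have not determined the width of the transition. In particular, the exactly square case $m=d$ lies inside our window and remains undecided. The proof also gives no efficient method for finding $\theta$.

## Appendix - Proof of Theorem 1

We take $\sigma=1$ and $d$ large. The letter $C$ denotes absolute constants that may change from line to line, "w.h.p." means with probability $1-o(1)$, and $\gamma$ is the standard Gaussian measure on $\mathbf R^{d\times d}$. Put $\Delta=d^{2/3}\log^4d$ and $\det(I-tA)=\sum_kc_k(A)t^k$.

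We use the eigenvalue density of Lehmann and Sommers (1991) and Edelman (1997), written in terms of coefficients. This change of variables cancels the Vandermonde factor. For a Gaussian $n\times n$ matrix, $(c_1,\dots,c_n)$ has density

$$\frac1{Z_n}\prod_{\lambda\text{ real}}e^{-\lambda^2/2}\prod_{\lambda=x+iy,\ y>0}e^{y^2-x^2}\operatorname{erfc}(\sqrt2y),\qquad Z_n=2^{n(n+1)/4}\prod_{j=1}^n\Gamma(j/2), \tag{2}$$

where $\lambda$ runs over the eigenvalues. Each factor in the second product is at most $e^{-|\lambda|^2}$.

### A.1 Proof of part (a)

Scalar shifts do not affect whether a spectrum is real, so we may take the $M_i$ traceless. Let $A(\theta)=\hat M(\theta)/\sqrt d$.

A Gaussian $D\times m$ matrix $F$ satisfies $\big|\|F\theta\|-\sqrt D\big|\le\sqrt m+\sqrt d$ for all unit $\theta$, with probability at least $1-2e^{-d/2}$ (Davidson and Szarek, 2001). Apply this to the symmetric part of $G(\theta)$, to its skew part, and to $\operatorname{tr}G(\theta)/\sqrt d$. We work on the resulting event. The symmetric and skew parts of $\hat M(\theta)$ both have norm $d/\sqrt2+O(\kappa d)$, and $\operatorname{tr}\hat M(\theta)^2$ is the difference of their squared norms. Hence, for all unit $\theta$,

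$$\|A(\theta)\|\le C\sqrt d,\qquad|\operatorname{tr}A(\theta)|\le C\kappa d, \tag{3}$$

$$\operatorname{tr}A(\theta)^2\le C\kappa d. \tag{4}$$

Suppose $A=A(\theta_0)$ has real eigenvalues $\lambda_j$ for some unit $\theta_0$. For $|t|=\kappa^{-1/2}$,

$$|\det(I-tA)|^2=\prod_j(1-2\lambda_j\operatorname{Re}t+\lambda_j^2|t|^2)\le e^{2|t||\operatorname{tr}A|+|t|^2\operatorname{tr}A^2}\le e^{Cd}.$$

Cauchy's estimate gives $|c_k(A)|\le e^{Cd}\kappa^{k/2}$.

The inequality $|\det F|\le(\|F\|^2/d)^{d/2}$ shows that $|c_k|\le e^{O(d)}$ on complex matrices of norm $O(\sqrt d)$. By Cauchy's estimate again, $\theta\mapsto c_k(A(\theta))$ is $e^{Cd}$-Lipschitz on the unit ball. Let $\ell=d-m$, and fix a $\kappa^{\ell/2}$-net of the sphere with at most $3^m\kappa^{-m\ell/2}$ points. Some point $\theta$ of the net then satisfies

$$\|A(\theta)\|\le C\sqrt d,\qquad|c_k(A(\theta))|\le e^{Cd}\kappa^{\min(k,\ell)/2}\quad(1\le k\le d). \tag{5}$$

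We bound the unconditional probability of (5) for a fixed $\theta$. On the ball of radius $Cd$, the law of $\hat M(\theta)$ has density at most $e^{Cd^2}$ relative to $\gamma$. By (2) and Stirling's formula, the coefficients of $G(\theta)/\sqrt d$ have density at most $d^{d(d+1)/4}/Z_d\le e^{Cd^2}$. Since $\sum_k\min(k,\ell)\ge m\ell+\ell^2/2$, the probability of (5) is at most $e^{Cd^2}\kappa^{m\ell/2+\ell^2/4}$.

The union bound over the net gives $e^{Cd^2}\kappa^{\ell^2/4}$. This is at most $e^{-d^2}$ when the constant in (a) is large enough. □

### A.2 Two lemmas for Algorithm 1

**Lemma 1.** *W.h.p. $R$ has simple eigenvalues $\lambda$, with left eigenvectors $w_\lambda$, such that*

$$\max|\lambda|\le e^{\eta/2}\sqrt d,\qquad\|w_\lambda\|\le d^2|w_\lambda^Te_1|,\qquad\sum_k|c_k(R)|d^{-k/2}\le d^2,\qquad\sum_\lambda\frac{|\lambda|^n}{|p_R'(\lambda)|}\le d^2.$$

*Proof.* The spectral radius is $\sqrt n+O(\sqrt{\log n})$ w.h.p. (Rider and Sinclair, 2014, Theorem 1.1), which gives the first bound. For the second, orthogonal invariance lets us replace $e_1$ by an independent uniform unit vector, so each $\lambda$ fails with probability $O(d^{-3/2})$. Distinct principal minors are orthogonal in $L^2$, so $\mathbb Ec_k(R)^2=\binom nkk!\le d^k$. Markov's inequality gives the third bound.

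For the fourth, the map $(x,\tilde p)\mapsto(z-x)\tilde p$ has Jacobian $|\tilde p(x)|$, which cancels the denominator. By (2), the real eigenvalues contribute in expectation

$$\frac{Z_{n-1}}{Z_n}\int_{\mathbf R}|x|^ne^{-x^2/2}dx=O(\sqrt n).$$

For $\lambda=x+iy$, the map $(x,y,\tilde p)\mapsto(z-\lambda)(z-\bar\lambda)\tilde p$ has Jacobian $4y|\tilde p(\lambda)|^2$, and the denominator is $2y|\tilde p(\lambda)|$. The non-real eigenvalues therefore contribute at most

$$\frac{4Z_{n-2}}{Z_n}\int_{y>0}|\lambda|^ne^{-|\lambda|^2}\,\mathbb E|\tilde p(\lambda)|\,dx\,dy,$$

where $\tilde p$ is the characteristic polynomial of a Gaussian matrix of size $n-2$. We have $4Z_{n-2}/Z_n=\sqrt{2/\pi}/(n-2)!$, and orthogonality of minors gives $\mathbb E|\tilde p(\lambda)|^2\le(n-2)!\,e^{|\lambda|^2}$. The contribution is thus at most $\pi2^{n/2}\Gamma(n/2+1)/\sqrt{(n-2)!}=O(n^{5/4})$. Markov's inequality completes the proof. □

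The next lemma is a quantitative form of the classical relation between Toeplitz–Hessenberg determinants and Faber polynomials.

**Lemma 2.** *Let $g$ have real Taylor coefficients and be analytic on $|t|\le e^{3\eta}$, with $g(0)=0$ and $|g|\le\mu$, where $1\le\mu\le C\log^2d$. Write $h=e^g=\sum_kh_kt^k$. There are real $x_k$ with $\sum_kx_k^2\le(4\mu/q)^2$ such that the $q\times q$ Hessenberg matrix $T$ with unit subdiagonal and $T_{ij}=x_{j-i+1}$ for $j\ge i$ satisfies $p_T(z)=\sum_{k\le q}h_kz^{q-k}$.*

*Proof.* Put $\nu=q+1$, so that $\nu\eta\ge\log^3d$. For $|t|\le e^\eta$ define

$$\Phi(t)=\sum_{k\le q}\frac{\nu}{\nu-k}h_kt^k,\qquad\tilde\Phi(t)=\nu\int_0^\eta h(te^v)e^{-\nu v}dv.$$

Their $k$th coefficients differ by at most $\nu e^{(k-\nu)\eta}|h_k|$, and $|h_k|\le e^{\mu-3k\eta}$. Hence $|\Phi-\tilde\Phi|/|h|\le2\nu\eta^{-1}e^{2\mu-\nu\eta}=o(1)$. Cauchy's estimate gives $|g(te^v)-g(t)|\le v\mu/\eta$ for $0\le v\le\eta$, so

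$$|\tilde\Phi/h-1|\le e^{-\nu\eta}+\frac{\mu}{\nu\eta-\mu}=o(1).$$

Thus $\psi=\log\Phi$ is analytic on $|t|\le e^\eta$, with $\psi(0)=0$ and $|\psi|\le2\mu$.

Define $x(u)=\sum_{k\ge1}x_ku^k$ by the relations $u=te^{-\psi(t)/\nu}$ and $1+x(u)=u/t$. Lagrange's formula states that if $u=t\varphi(u)$ and $\varphi(0)=1$, then

$$[t^k](u/t)^\alpha=\frac\alpha{\alpha+k}[u^k]\varphi^{\alpha+k}.$$

Taking $\alpha=-\nu$ gives $[u^k](1+x)^{k-\nu}=h_k$ for $k\le q$.

The characteristic polynomials of the leading blocks of $T$ obey $p_j=zp_{j-1}-\sum_{k=1}^jx_kp_{j-k}$. Therefore $p_T=[u^q](1+x(u)-zu)^{-1}$. The coefficient of $z^{q-k}$ in this expression is $[u^k](1+x)^{k-\nu}=h_k$, as required.

Lagrange's formula with $t,u$ exchanged and $\alpha=-1$ gives

$$x_k=-\sum_{r\ge1}\frac{(k-1)^{r-1}}{r!\,\nu^r}[t^k]\psi^r,$$

where the case $k=1$ is checked directly. Now use $(k-1)^{r-1}\le(r-1)!\,\eta^{1-r}e^{k\eta}$ and Parseval's identity on $|t|=e^\eta$. They yield $\|x\|\le\sum_{r\ge1}\eta^{1-r}(2\mu/\nu)^r\le4\mu/q$. □

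### A.3 The nilpotent matrix

**Lemma 3.** *There are jointly distributed random matrices $N,G$ and a random subspace $\mathcal V\subset\mathbf R^{d\times d}$ with the following properties.*

*(i) The law of $N$ is invariant under orthogonal conjugation. It is supported on a compact set of nilpotent matrices with a single Jordan block and $\|N\|_{\rm op}\le8\sqrt d$.*

*(ii) The law of $G$ is at most $2\gamma$, and $\operatorname{rank}(N-G)\le q+1$.*

*(iii) We have $\dim\mathcal V\le d+q^2$ and $\|P_{\mathcal V}N\|^2\le\Delta$, where $P$ denotes orthogonal projection. If $\xi$ is, conditionally on $(N,\mathcal V)$, a standard Gaussian vector in $\mathcal V$, then the law of $P_{\mathcal V^\perp}N+\xi$ is at most $e^{C\Delta}\gamma$.*

*Proof.* We run Algorithm 1 on the event of Lemma 1.

*Step 3.* Let $h(t)=1/\det(I-tR/\beta)$. For $|t|\le e^{4\eta}$ and $z=\beta/t$, we have $|z-\lambda|\ge1$ for every eigenvalue, and

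$$h(t)=\frac{z^n}{p_R(z)}=1+\sum_\lambda\frac{\lambda^n}{p_R'(\lambda)(z-\lambda)}.$$

Lemma 1 gives $d^{-2}\le|h|\le1+d^2$. So $g=\log h$ has $|\operatorname{Re}g|\le3\log d$ on this disc. The Schwarz integral formula then gives $|g|\le C\log d\log(1/\eta)\le C\log^2d$ on $|t|\le e^{3\eta}$.

Take $T$ from Lemma 2 and set $L=\beta DTD^{-1}$, where $D$ is diagonal with $D_{i+1}/D_i=b_i/\beta\ge1$. Then $L$ has the required subdiagonal, and $p_L$ is the polynomial part of $z^qh(\beta/z)=z^d/p_R$. Conjugation by $D$ does not increase the upper triangular entries in absolute value. Their squares therefore sum to at most $\beta^2q\|x\|^2=O(d^{2/3}\log^2d)$.

*Step 5.* Let $B_0=e_1f^T$, with the real vector

$$f=-\frac1{b_1\cdots b_q}\sum_\lambda\frac{\lambda^d}{p_R'(\lambda)}\,\frac{w_\lambda}{w_\lambda^Te_1}.$$

By Lemma 1, $\|f\|\le d^4e^{-4q\eta}\le1$. This estimate is the reason for enlarging the $b_i$ in step 2.

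Since $e_q^T\operatorname{adj}(zI-L)e_1=b_1\cdots b_{q-1}$, we have $\mathscr L(B_0)=b_1\cdots b_q\,f^T\operatorname{adj}(zI-R)e_1$. Also $\operatorname{adj}(\lambda I-R)=p_R'(\lambda)v_\lambda w_\lambda^T$, where the $v_\lambda$ are the dual right eigenvectors. So $\mathscr L(B_0)$ takes the value $-\lambda^d$ at each of the $n$ eigenvalues, as does $p_Lp_R-z^d$. Both have degree less than $n$, so they coincide.

*Property (i).* The Schur complement formula gives $p_{H'}=p_Lp_R-\mathscr L(B')=z^d$. The vector $e_1$ is cyclic for $R$ by Lemma 1. As all $b_i\ne0$, the first basis vector is also cyclic for $H'$, so $H'$ has a single Jordan block.

The projection $\Pi$ depends only on $(b,R)$. Its rank is less than $d$, because $\mathscr L$ takes values in polynomials of degree at most $d-2$. So w.h.p. $\|\Pi B\|^2\le2d$, $\|B\|_{\rm op}\le2\sqrt d$ and $\|R\|_{\rm op}\le3\sqrt d$, which together give $\|H'\|_{\rm op}\le8\sqrt d$.

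Let $\Omega$ be the event that the bounds of Lemma 1 and this norm bound hold, and that $\|(H')^{d-1}\|\ge\delta$. For small enough $\delta=\delta(d)>0$ we have $\mathbb P(\Omega)\ge1/2$. We condition on $\Omega$. It is independent of $Q$, so (i) follows.

*Property (ii).* Applying $q$ Householder steps to a Gaussian matrix produces a matrix $H$ with the zero pattern of $H'$ and independent entries. These are $\chi_{d-i}$ in position $(i+1,i)$ for $i\le q$, and $N(0,1)$ in the other nonzero positions. By orthogonal invariance, $G=QHQ^T$ has law $\gamma$ before conditioning.

Realize $H$ with right-hand blocks $B,R$, and with its first $q$ columns independent of everything else. Then $H$ and $H'$ differ only in their first $q+1$ rows. Conditioning on $\Omega$ multiplies densities by at most $2$.

*Property (iii).* Let $\mathcal V_0$ consist of the matrices with upper triangular top-left block, top-right block in the range of $\Pi$, and zeros elsewhere. Set $\mathcal V=Q\mathcal V_0Q^T$. The dimension and norm bounds follow from the estimates above.

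Given $(b,R,Q)$, replacing $P_{\mathcal V}N$ by $\xi$ restores Gaussian entries in the top-left triangle and the top-right block. Hence the law of $P_{\mathcal V^\perp}N+\xi$ under $\Omega$ is at most

$$2\prod_{i\le q}\mathbb P(\chi_{d-i}\in[\beta,\beta+1])^{-1}\,\gamma.$$

The density of $\chi_{d-i}$ has its mode in $[\sqrt d-1,\sqrt d]$. Its value there is bounded below, since the variance is at most $1$. To the right of the mode its logarithm has second derivative at least $-2$. Each probability is therefore at least $e^{-C\eta^2d}$, and $q\eta^2d=O(\Delta)$. □

Before conditioning, the same coupling gives $\|G-N\|^2=\|\Pi(B-B_0)\|^2+O(\Delta)\le(1+o(1))d$ w.h.p. This is the distance bound in Section 3.

### A.4 Hermite weights

Let $\mathrm{He}_\alpha$ be the monic Hermite polynomials on $\mathbf R^{d\times d}$. For $N$ as in Lemma 3, put

$$W_j=\sum_{|\alpha|=j}\frac{(\mathbb E\,\mathrm{He}_\alpha(N))^2}{\alpha!}.$$

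On a space of dimension $D$, the Mehler kernel is

$$K_\rho(x,y)=(1-\rho^2)^{-D/2}\exp\Big(\frac{\|x\|^2}2-\frac{\|x-\rho y\|^2}{2(1-\rho^2)}\Big)=\sum_\alpha\rho^{|\alpha|}\frac{\mathrm{He}_\alpha(x)\mathrm{He}_\alpha(y)}{\alpha!}. \tag{6}$$

It factors over orthogonal decompositions and has Gaussian mean $1$ in each variable.

**Lemma 4.** *For $0\le\rho<1$ and $1\le j\le d/2$,*

$$\sum_{k\ge0}W_k\rho^k\le e^{C\Delta}(1-\rho^2)^{-(d+q^2)/2}, \tag{7}$$

$$W_j\le C^j(1+q^2/j)^{j/2}. \tag{8}$$

*Proof of* (7). Factor $K_\rho(N,y)$ over $\mathcal V\oplus\mathcal V^\perp$. By (6) and (iii), the first factor is at most $e^{\Delta/2}(1-\rho^2)^{-(d+q^2)/2}$. The second equals $\mathbb E_\xi K_\rho(P_{\mathcal V^\perp}N+\xi,y)$, whose expectation is at most $e^{C\Delta}$ by (iii). This bounds $\mathbb EK_\rho(N,y)$ for every $y$. Averaging over $y$ distributed as an independent copy of $N$ gives (7).

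*Proof of* (8). Let $G'$ be an independent Gaussian matrix and put $\Xi=(N+iG')/\sqrt d$. Since $\mathrm{He}_k(x)=\mathbb E(x+i\zeta)^k$ for $\zeta\sim N(0,1)$,

$$W_j=\frac{d^j}{j!}\,\|\mathbb E\,\Xi^{\otimes j}\|^2.$$

By (i), the real tensor $\mathbb E\,\Xi^{\otimes j}\in(\mathbf R^d)^{\otimes2j}$ is $O(d)$-invariant. We use two standard facts.

First, invariant tensors are spanned by the tensors $\delta_\pi$ indexed by pairings $\pi$ of the $2j$ indices. Their Gram matrix has eigenvalues $\prod_{(a,b)\in\lambda}(d+2b-a-1)$, where $\lambda$ runs over Young diagrams with $j$ boxes (Collins and Matsumoto, 2009; Zinn-Justin, 2010). These eigenvalues are at least $(d/2)^j$.

Second, $\langle\Xi^{\otimes j},\delta_\pi\rangle$ is a product of traces of words in $\Xi,\Xi^T$, of total length $j$. Exactly $2^jj!/\prod_l(2l)^{k_l}k_l!$ pairings give $k_l$ words of length $l$ for each $l$ (Macdonald, 1995, VII.2).

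Let $a_l$ be the largest $L^{j/l}$ norm of $\operatorname{tr}\omega(\Xi)$ over words $\omega$ of length $l$. The two facts and Hölder's inequality give

$$W_j\le4^j\sum_{k_1+2k_2+\dots=j}\ \prod_l\frac{a_l^{2k_l}}{k_l!}. \tag{9}$$

Since $\operatorname{tr}N=0$, we have $a_1^2\le j$. For $l\ge2$ we compare $\Xi$ with $\Xi_0=(G+iG')/\sqrt d$. The variable $\Theta=\max(\|\Xi\|_{\rm op},\|\Xi_0\|_{\rm op})$ has $L^j$ norm at most $C$, because $j\le d$. Replacing one letter at a time and using (ii),

$$|\operatorname{tr}\omega(\Xi)-\operatorname{tr}\omega(\Xi_0)|\le2l(q+1)\Theta^l.$$

To bound the moments of $F=\operatorname{tr}\omega(\Xi_0)$ we may assume $G\sim\gamma$, at the cost of a factor $2$. Then $\mathbb EF=0$, since multiplication by a phase preserves the law of $\Xi_0$. The gradient of $F$ in $(G,G')$ has norm at most $Cl\|\Xi_0\|_{\rm op}^{l-1}$. The Gaussian inequality $\|F-\mathbb EF\|_{L^r}\le C\sqrt r\,\|\nabla F\|_{L^r}$ for $r\ge1$ (Pisier, 1986) gives $\|F\|_{L^{j/l}}\le C^l\sqrt j$. Hence $a_l^2\le C^l(j+q^2)$.

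In (9) there are at most $2^j$ terms, and $\sum_{l\ge2}k_l\le j/2$ in each. Finally, $(j2^{-l})^{k_l}/k_l!\le e^{j2^{-l}}$ implies $\prod_lj^{k_l}/k_l!\le(2e)^j$. This proves (8). □

### A.5 Proof of part (b)

Restrict $\theta$ to a subspace of $\{\theta:M(\theta)=0\}$, which has dimension $m-s$. We may then assume that all $M_i=0$ and $m=\lceil d+C_*\Delta\rceil$, for a large constant $C_*$.

**The subspace contains a nilpotent matrix.** For $0<\rho<1$ let

$$S_\rho=\int\mathbb E_NK_\rho(N,G(\theta))\,d\theta,$$

where $d\theta$ is the uniform probability measure on the unit sphere. Let $\tau$ be the inner product of two independent uniform unit vectors in $\mathbf R^m$. By (6) and orthogonality of Hermite polynomials,

$$\mathbb E(S_\rho-1)^2=\sum_{j\ge2\text{ even}}\rho^{2j}W_j\,\mathbb E\tau^j.$$

Let $\mathcal F$ be the event that the compact set $\{G(\theta):\|\theta\|=1\}$ misses the support of $N$. On $\mathcal F$, the explicit formula (6) shows that $S_\rho\to0$ as $\rho\to1$. Fatou's lemma gives

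$$\mathbb P(\mathcal F)\le\sum_{j\ge2\text{ even}}W_j\,\mathbb E\tau^j. \tag{10}$$

We have $\mathbb E\tau^j\le(j/d)^{j/2}$. By (8), the $j$th term of (10) is at most $(C_1(j+q^2)/d)^{j/2}$ for $j\le d/2$, with an absolute $C_1\ge1$. Put $\varepsilon=1/(8C_1)$. For $j\le\varepsilon d$ the base of this power is at most $1/4$, so these terms sum to $O(q^2/d)$.

For $j>\varepsilon d$ we use (7), with $\rho_0=\sqrt\varepsilon/2$, and split according to $\tau$. The event $|\tau|\le\rho_0/2$ contributes at most

$$2^{-\varepsilon d}\sum_jW_j\rho_0^j\le2^{-\varepsilon d}e^{C\Delta+\varepsilon d/2},$$

which is exponentially small. The density of $\tau$ is at most $\sqrt m\,(1-\tau^2)^{(m-3)/2}$, so the event $|\tau|>\rho_0/2$ contributes at most

$$2\sqrt m\,e^{C\Delta}(1-\rho_0^2/4)^{(m-3-d-q^2)/2}.$$

This is at most $e^{-\Delta}$ when $C_*$ is large. Altogether, $\mathbb P(\mathcal F)=O(d^{-1/3}\log^4d)$.

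**From one nilpotent matrix to every spectrum.** Let $\mathcal N$ be the set of nilpotent matrices with a single Jordan block. At $A\in\mathcal N$, the gradients $k(A^T)^{k-1}$ of $\operatorname{tr}A^k$, $1\le k\le d$, are linearly independent. So $A\mapsto p_A$ is a submersion there, and $\mathcal N$ is locally its fiber.

The map $(G_1,\dots,G_m,\theta)\mapsto G(\theta)$ is a submersion for $\theta\ne0$. By the parametric transversality theorem, $\theta\mapsto G(\theta)$ is almost surely transversal to $\mathcal N$. Outside $\mathcal F$ and a null set, there is therefore a $\theta_0$ with $p_{G(\theta_0)}=z^d$ at which $\theta\mapsto p_{G(\theta)}$ is a submersion.

Now fix any $A_0$ and $p$. For small $t>0$, the implicit function theorem gives a $\theta$ near $\theta_0$ such that $tA_0+G(\theta)$ has characteristic polynomial $t^dp(z/t)$. Then $A_0+G(\theta/t)$ has characteristic polynomial $p$. □
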